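# UNIFORM CONVERGENCE IN PROBABILITY AND CONVEXITY IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, random convex functions that converge pointwise in probability converge uniformly on compact sets. This paper finds the compact subsets $\Theta$ of a separable Banach space on which that remains true, for continuous convex functions that converge at each point of an open convex set containing $\Theta$. It suffices that half-space depth be bounded away from zero on $\Theta$ for some probability measure, and then a stochastic Lipschitz condition holds automatically. The depth condition is also necessary if the space has the bounded approximation property. For continuous functions on a compact metric space, it says exactly that $\Theta$ lies in a ball of a reproducing kernel Hilbert space with continuous kernel. Applications are given to estimators with a fixed kernel penalty, convex U-statistics, and nonparametric two-stage least squares.

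## 1. Introduction

Most large sample arguments for extremum estimators need a criterion function to converge uniformly in the parameter. Newey (1989) sought results of this kind that cover criteria more complicated than sample averages and that start from convergence in probability at each parameter value. He showed that what must be added is stochastic equicontinuity, and that a Lipschitz condition with a stochastically bounded constant is enough; see also Andrews (1992). The added condition has to be checked in each application. Doing so takes information about the form of the criterion, and often about the dependence in the data.

With a finite dimensional parameter there is a well known way to avoid this step. By the convexity lemma of Andersen and Gill (1982) and Pollard (1991), pointwise convergence in probability of convex criteria is uniform on every compact set. The lemma is false when the parameter is a function, which is the case that motivated Newey's work. This paper determines the infinite dimensional parameter sets on which it is true.

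The answer is geometric. Call a set *deep* if there is a probability measure under which every closed half-space meeting the set has probability at least some fixed positive number. Consider continuous convex criteria that are bounded in probability at each point of an open convex subset of a separable Banach space. On a deep compact subset they satisfy Newey's Lipschitz condition, in a metric that depends only on that subset. Pointwise convergence is then uniform, whether it is in probability, almost sure, or in distribution. Nothing is assumed about how the criteria are built from the data. Conversely, in spaces with the bounded approximation property, the convexity lemma for convergence in probability fails on every compact set that is not deep.

The condition can be made explicit. In the space of continuous functions on a compact metric space, the deep sets are the subsets of balls of reproducing kernel Hilbert spaces with continuous kernels. A Hölder ball of smoothness $s$ in $k$ variables is deep exactly when $s>k/2$. There is also a finite sample version, in which the price of uniformity over any set of continuous functions is its Hilbert space factorization norm, up to universal constants.

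The closest earlier work concerns random *linear* functionals. In Hilbert space it goes back to Sazonov (1958) and Minlos (1959). The equivalence of parts (i) and (iv) of Theorem 1 is in substance a form of the duality theory of Schwartz (1970) and Kwapień (1970), and its proof uses an exhaustion argument of Nikishin (1970). The linear case of Theorem 3(a) is a form of Maurey's (1974) extension of Grothendieck's theorem to convergence in probability. Its proof here iterates a truncation familiar from proofs of Grothendieck's inequality, as in Diestel, Jarchow and Tonge (1995, Chapter 1). Depth is due to Tukey (1975), and Merkle (2010) used it to bound a convex function by its quantiles. The contribution of this paper is the theorem for nonlinear criteria, including the automatic Lipschitz condition, and its consequences for estimation. I know of no earlier characterization of the sets on which the convexity lemma holds. The linear results that are needed are proved directly.

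The general theorem is in Section 2. Section 3 treats function spaces and penalized estimators. Section 4 returns to the two examples of Newey (1989), U-statistics and nonparametric instrumental variables.

## 2. Generic Uniform Convergence for Convex Criteria

Let $\mathcal E$ be a separable real Banach space with dual $\mathcal E^*$. A random function is measurable in the sample point and continuous in $\theta$, so that its suprema are measurable. Random convex functions and random linear functionals are therefore continuous by definition. No bound on their moduli of continuity is imposed.

**Assumption 1:** (Compactness) $\Theta$ is a nonempty compact subset of an open convex set $U\subset\mathcal E$.

**Assumption 2:** (Approximation) There are bounded linear operators $\Pi_k$ of finite rank on $\mathcal E$ with $\Pi_k\theta\to\theta$ for every $\theta\in\mathcal E$.

Assumption 2 is the bounded approximation property, and is used only for necessity. It holds for separable Hilbert spaces, for $L^p([0,1]^k)$ with $1\le p<\infty$, and for the continuous functions on a compact metric space.

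Compactness and convexity are not enough, even for consistency. Let $\mathcal E$ be a Hilbert space with orthonormal basis $\{\varphi_i\}$. Take $a_i\downarrow0$ with $A_n=\sum_{i\le n}a_i^2\to\infty$, and let $\Theta=\{\theta:\sum_i\langle\theta,\varphi_i\rangle^2/a_i^2\le1\}$. Draw $I\in\{1,\dots,n\}$ with probabilities $a_i^2/A_n$, and put

$$\hat Q_n(\theta)=\|\theta-\theta_0\|^2-A_n^{1/4}\langle\theta,\varphi_I\rangle/a_I .$$

The second term has mean square at most $\|\theta\|^2A_n^{-1/2}$, so it vanishes in probability at every $\theta\in\mathcal E$. But a minimizer over $\Theta$ must have $\langle\theta,\varphi_I\rangle/a_I\to1$, which uses up the constraint. Since $a_I\to0$ in probability, the minimizer converges to zero whatever $\theta_0$ is.

**Definition:** A set $F\subset\mathcal E$ has *depth at least $\delta$* under a Borel probability measure $\mu$ if

$$\mu\{f:\ell(f)\ge\ell(\theta)\}\ge\delta\qquad\text{for all }\theta\in F,\ \ell\in\mathcal E^*. \tag{2.1}$$

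It is *deep* if this holds for some $\mu$ and some $\delta>0$.

**Theorem 1:** *Suppose Assumption 1 holds, and consider the following statements.*

*(i) $\Theta$ is deep.*

*(ii) There is a continuous metric $d$ on $\Theta$ with the following property. For any random convex functions $\hat Q_n$ on $U$ such that $\hat Q_n(\theta)=O_p(1)$ for each $\theta\in U$, there is $B_n=O_p(1)$ with*

$$|\hat Q_n(\theta)-\hat Q_n(\theta')|\le B_n\,d(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta. \tag{2.2}$$

*(iii) Whenever random convex functions $\hat Q_n$ on $U$ converge in probability at each $\theta\in U$ to a nonrandom real number $\bar Q(\theta)$, we have $\sup_\Theta|\hat Q_n-\bar Q|=o_p(1)$.*

*(iv) Whenever random linear functionals satisfy $\ell_n(\theta)=o_p(1)$ for each $\theta\in\mathcal E$, we have $\sup_\Theta|\ell_n|=o_p(1)$.*

*Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). Under Assumption 2 the four statements are equivalent.*

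Proofs are collected in the Appendix.

A bounded set in a finite dimensional space is deep under the uniform distribution on the vertices of a simplex containing it, so the classical lemma is a special case. As in that lemma, the pointwise hypothesis concerns an open set and not only $\Theta$. The measure $\mu$ has nothing to do with the data. In infinite dimensions it typically gives $\Theta$ probability zero; compare Kuelbs and Zinn (2013).

The role of depth is easy to see. Let $F\subset U$ have depth at least $\delta$ under a measure $\mu$ carried by $U$, and let $\hat Q$ be a random convex function on $U$. Suppose $\hat Q(\theta)>t$ for some $\theta\in F$. A subgradient at $\theta$ gives a half-space, with $\theta$ on its boundary, on whose intersection with $U$ we have $\hat Q>t$. Hence $\mu\{\hat Q>t\}\ge\delta$, and Fubini's theorem gives

$$\operatorname{Prob}\Big(\sup_F\hat Q>t\Big)\le\delta^{-1}\int\operatorname{Prob}(\hat Q(f)>t)\,\mu(df). \tag{2.3}$$

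Only pointwise probabilities appear on the right.

Inequality (2.2) is the condition of Corollary 2.1 of Newey (1989), obtained here as a conclusion. It also covers moving limits and other modes of convergence.

**Corollary 2.1:** *Suppose Assumption 1 holds, $\Theta$ is deep, and the $\hat Q_n$ are random convex functions on $U$. Let $\bar Q_n$ be nonrandom real functions that either do not depend on $n$, or are continuous, convex, and bounded in $n$ at each point of $U$.*

*(a) If $\hat Q_n(\theta)-\bar Q_n(\theta)=o_p(1)$ for each $\theta\in U$, then $\{\bar Q_n\}$ is equicontinuous on $\Theta$ and $\sup_\Theta|\hat Q_n-\bar Q_n|=o_p(1)$.*

*(b) If $\hat Q_n(\theta)-\bar Q_n(\theta)\to0$ almost surely for each $\theta\in U$, then $\sup_\Theta|\hat Q_n-\bar Q_n|\to0$ almost surely.*

*(c) If the finite dimensional distributions of $\hat Q_n$ on $U$ converge, then $\hat Q_n$ converges in distribution in $C(\Theta)$.*

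Joint convexity can be relaxed. The next result covers minimax criteria and polynomials.

**Corollary 2.2:** *Suppose $\Theta$ is compact and deep, and fix $m$. Let $\hat Q_n$ be random functions on $\mathcal E^m$ that are $O_p(1)$ at each point. Suppose that, for each argument, they are all convex or all concave in that argument. Then (2.2) holds on $\Theta^m$ for a continuous metric. Likewise, (2.2) holds on $\Theta$ for random polynomials on $\mathcal E$ of degree at most $m$ that are $O_p(1)$ at each point.*

## 3. Function Spaces

Let $\mathcal X$ be a compact metric space, and let $C(\mathcal X)$ be the continuous functions on it with the supremum norm. For a positive semidefinite kernel $K$ on $\mathcal X\times\mathcal X$, let $H_K$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|_K$. The *ellipsoid* generated by elements $e_i$ is the set $\{\sum_ib_ie_i:\sum_ib_i^2\le1\}$.

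**Theorem 2:** *(a) A subset of $C(\mathcal X)$ is deep if and only if it lies in the unit ball of $H_K$ for some continuous kernel $K$.*

*(b) A subset of a separable Hilbert space is deep if and only if it lies in an ellipsoid with $\sum_i\|e_i\|^2<\infty$.*

In part (a) the natural candidate for $\mu$ is the Gaussian process with covariance $K$, but that process can have unbounded paths. The proof constructs a bounded substitute, so no smoothness or entropy condition on $K$ is needed.

For $s>0$ let $\Theta_s$ be the Hölder ball on $[0,1]^k$. Its members have derivatives up to order $m=\lceil s\rceil-1$ bounded by one, and those of order $m$ are Hölder continuous with exponent $s-m$ and constant one.

**Corollary 3.1:** *The ball $\Theta_s$ is deep in $C([0,1]^k)$ if and only if $s>k/2$. For $1\le p<\infty$, it is deep in $L^p([0,1]^k)$ if and only if $s>k\min\{1/2,\,1-1/p\}$.*

The bound $s>k/2$ is familiar from central limit theorems for sample averages, where it comes from chaining under a dependence restriction; see for example Dedecker, Kroll, Merlevède and Wendler (2026). Here it is the exact boundary for arbitrary convex criteria. Knowing pointwise convergence on $L^p$ with $p<2$ buys uniformity over rougher sets.

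The parameter set may also change with the sample size. For finite $F\subset C(\mathcal X)$, let $\gamma(F)$ be the infimum of $\|\sum_ie_i^2\|^{1/2}$ over finite families in $C(\mathcal X)$ whose ellipsoid contains $F$. For general $\Theta$, let $\gamma(\Theta)$ be the supremum of $\gamma(F)$ over its finite subsets. This is the Hilbert space factorization norm of the array $\theta(x)$. If $\Theta$ lies in the unit ball of $H_K$, then $\gamma(\Theta)^2\le\sup_xK(x,x)$, as is seen by taking the $e_i$ to be an orthonormal basis of the span of $F$.

**Theorem 3:** *Let $\Theta$ be any nonempty subset of $C(\mathcal X)$.*

*(a) If $a>\gamma(\Theta)$, then for every random convex function $\hat Q$ on $C(\mathcal X)$ and every $t$,*

$$\operatorname{Prob}\Big(\sup_\Theta\hat Q>t\Big)\le32\sup_{\|f\|\le128a}\operatorname{Prob}(\hat Q(f)>t). \tag{3.1}$$

*(b) If $0<a<\gamma(\Theta)$, there is a random linear functional $\ell$ with $\operatorname{Prob}(|\ell(f)|>t)\le4\|f\|/t$ for all $f$ and all $t>0$, and with $\operatorname{Prob}(\sup_\Theta|\ell|\ge a)\ge1/2$.*

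For example, let $\hat Q_n(f)$ be the norm of an estimation error that is linear and continuous in $f$. Suppose it is $O_p(r_n)$, with tail bounds that are uniform over $\|f\|\le1$. Then its supremum over $\Theta_n$ is $O_p(\gamma(\Theta_n)r_n)$. By part (b), no smaller order follows from this hypothesis, for any sequence of sets with $0<\gamma(\Theta_n)<\infty$.

In finite dimensions, convexity allows the limit distribution of an estimator to be read from the finite dimensional distributions of its criterion (Pollard, 1991; Hjort and Pollard, 1993; Geyer, 1996). That method extends to kernel penalties.

**Corollary 3.2:** *Let $K$ be continuous and fix $\lambda>0$. Let $M_n$ be random convex functions on $C(\mathcal X)$ whose finite dimensional distributions converge to those of a process $M$. Then the restriction of $M$ to $H_K$ has a continuous convex version, and*

$$\operatorname*{argmin}_{f\in H_K}\Big\{M_n(f)+\frac\lambda2\|f\|_K^2\Big\}\ \xrightarrow{d}\ \operatorname*{argmin}_{f\in H_K}\Big\{M(f)+\frac\lambda2\|f\|_K^2\Big\}$$

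*in the norm topology of $H_K$.*

## 4. Examples

Consider first a U-statistic with a functional parameter,

$$\hat Q_n(\theta)=\binom n2^{-1}\sum_{s<t}m(z_s,z_t,\theta),\qquad\bar Q(\theta)=E[m(z_1,z_2,\theta)].$$

Here $m$ is symmetric and measurable in the data, and is convex and continuous in $\theta\in C(\mathcal X)$. Rank regression and pairwise ranking criteria have this form. So do sample averages, including those built from the quantile and hinge losses.

**Corollary 4.1:** *Suppose the $z_t$ are i.i.d. and $E|m(z_1,z_2,\theta)|<\infty$ for each $\theta\in C(\mathcal X)$.*

*(a) For every deep compact $\Theta$, $\sup_\Theta|\hat Q_n-\bar Q|\to0$ almost surely.*

*(b) Let $K$ be continuous and fix $\lambda>0$. Let $\hat\theta$ and $\theta_0$ minimize $\hat Q_n+\lambda\|\cdot\|_K^2/2$ and $\bar Q+\lambda\|\cdot\|_K^2/2$ over $H_K$. Suppose $E[m(z_1,z_2,\theta)^2]<\infty$ for each $\theta$. Suppose also that for each $f\in C(\mathcal X)$, as $\tau\to0$,*

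$$\bar Q(\theta_0+\tau f)=\bar Q(\theta_0)+\tau\ell_0(f)+\tau^2V(f,f)/2+o(\tau^2),$$

*where $\ell_0$ is linear and $V$ is a continuous symmetric bilinear form. Then*

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}-(A+\lambda I)^{-1}w\qquad\text{in }H_K.$$

*Here $A$ is the operator representing $V$ on $H_K$, and $w$ is a centered Gaussian element. The variance of $\langle w,f\rangle_K$ is $4\operatorname{Var}(E[g(f)\mid z_1])$, where $g(f)$ is the directional derivative of $m(z_1,z_2,\cdot)$ at $\theta_0$.*

Part (a) assumes neither a dominating function nor an integrable Lipschitz constant. It fails for $\Theta_s$ when $s\le k/2$, as shown in the Appendix. Part (b) is an infinite dimensional counterpart of the normality results of Niemiro (1992) and Bose (1998). Hable (2012) proved asymptotic normality of kernel estimators for sample averages with twice differentiable losses. Here only the expected criterion is differentiated, and only along lines. Note that $\theta_0$ is the penalized target, and that a vanishing penalty is not covered.

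The second example is the nonparametric two-stage least squares estimator of Newey and Powell (2003). The model is $E[y_t-\theta_0(x_t)\mid z_t]=0$ with $x_t\in\mathcal X$. Write $E[\theta|z]$ for the conditional mean of $\theta(x_t)$ and $\hat E[\theta|z]$ for a first stage estimate of it. The criterion and its limit are

$$\hat Q_n(\theta)=\frac1n\sum_{t=1}^n(y_t-\hat E[\theta|z_t])^2,\qquad\bar Q(\theta)=E[(y_t-E[\theta|z_t])^2].$$

**Corollary 4.2:** *Suppose the data are stationary and ergodic, $E[y_t^2]<\infty$, and $\Theta\subset C(\mathcal X)$ is compact. Consider first stages, possibly randomized, for which each $\hat E[\cdot|z_t]$ is a random linear functional and*

$$\frac1n\sum_{t=1}^n(\hat E[\theta|z_t]-E[\theta|z_t])^2=o_p(1)\qquad\text{for each }\theta\in C(\mathcal X). \tag{4.1}$$

*Then $\sup_\Theta|\hat Q_n-\bar Q|=o_p(1)$ for every such first stage if and only if $\Theta$ is deep. If $\Theta$ is deep and $\theta_0$ is its only element satisfying the model, then any measurable minimizer of $\hat Q_n$ over $\Theta$ is consistent in the supremum norm.*

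Newey (1989) used the additional bound $n^{-1}\sum_t\hat E[\theta|z_t]^2\le\|\theta\|^2$. Least squares projections satisfy it, but local polynomials and higher order kernels need not. On Hölder or $L^2$-Sobolev balls of smoothness above $k/2$, condition (4.1) alone suffices.

## Appendix

For $F\subset\mathcal E$ write $h_F(\ell)=\sup_{\theta\in F}|\ell(\theta)|$. Say that a random element $W$ *$\delta$-covers* $F$ if

$$\operatorname{Prob}(|\ell(W)|\ge h_F(\ell))\ge\delta\qquad\text{for all }\ell\in\mathcal E^*.$$

The symbols $\varepsilon_i$ denote independent symmetric signs, independent of everything else.

**Lemma A.1:** *(a) A set is deep if and only if it is $\delta$-covered by some $W$ for some $\delta>0$. The element $W$ can be chosen with values in a compact set.*

*(b) Suppose each $\theta\in F$ is a convergent sum $\sum_{j\ge0}\theta_j$ with $\theta_j\in F_j$. If $W_j$ $\delta$-covers $F_j$ for every $j$ and $\sum_j(j+1)^2E\|W_j\|<\infty$, then $F$ is deep.*

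*Proof:* (a) Let $W$ have a law satisfying (2.1). Applying (2.1) to $\pm\ell$ gives $\operatorname{Prob}(|\ell(W)|\ge|\ell(\theta)|)\ge\delta$ for $\theta\in F$. Letting $|\ell(\theta)|$ increase to $h_F(\ell)$ shows that $W$ $\delta$-covers $F$. By tightness, $W$ can be set to zero outside a compact set at the cost of halving $\delta$. Conversely, if $W$ $\delta$-covers $F$, then $F$ has depth at least $\delta/2$ under the law of $\varepsilon_1W$.

(b) Take the $W_j$ independent and, after multiplying by signs, symmetric. Put $c_j=2(j+1)^2$ and $W=\sum_jc_jW_j$. Fix $\theta\in F$ and $\ell$. Since $\sum_j1/c_j<1$, some $j$ has $c_j|\ell(\theta_j)|\ge|\ell(\theta)|$. The events $c_j\ell(W_j)\ge|\ell(\theta)|$ and $\ell(W-c_jW_j)\ge0$ are independent, with probabilities at least $\delta/2$ and $1/2$. So $F$ has depth at least $\delta/4$. ∎

The next lemma turns boundedness into equicontinuity. It shows that a deep set is totally bounded in the norm generated by a larger deep set.

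**Lemma A.2:** *Let $F$ be deep. There is a compact, convex, symmetric set $D\supset F$ that is deep under the law of a bounded random element $Y$ and has the following property. If $\|\cdot\|_D$ is the gauge of $D$, then $d(\theta,\theta')=\|\theta-\theta'\|_D$ is a continuous, totally bounded metric on $F$.*

*Proof:* Let $W$ $\delta$-cover $F$ and take values in a compact set. Put $S_0=0$. For $k\ge1$ choose a finitely valued measurable function $S_k$ of $W$ with $\|W-S_k\|\le4^{-k}$. Define

$$Y=\sum_{k\ge0}\varepsilon_k2^k(W-S_k),\qquad L=\{\ell\in\mathcal E^*:\operatorname{Prob}(|\ell(Y)|\ge1)<\delta/8\}.$$

Then $Y$ is symmetric and $\|Y\|\le R$ for a constant $R>0$. Let $\|f\|_D=\sup_{\ell\in L}|\ell(f)|$, which may be infinite, and let $D=\{f:\|f\|_D\le1\}$. This set is closed, convex and symmetric. Since $L$ contains every $\ell$ with $\|\ell\|<1/R$, we have $\|f\|\le R\|f\|_D$.

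To see that $D$ is deep, let $f\in D$ and $\ell(f)>0$. For $c>1$ the functional $c\ell/\ell(f)$ is not in $L$. Letting $c\downarrow1$ and using symmetry gives $\operatorname{Prob}(\ell(Y)\ge\ell(f))\ge\delta/16$. If $\ell(f)\le0$, this probability is at least $1/2$.

Given $W$ and the other signs, at least one value of $\varepsilon_k$ makes $|\ell(Y)|\ge2^k|\ell(W-S_k)|$. Therefore

$$\operatorname{Prob}(|\ell(W-S_k)|\ge2^{-k})<\delta/4\qquad\text{for all }\ell\in L,\ k\ge0. \tag{A.1}$$

The case $k=0$ gives $h_F(\ell)\le1$ on $L$, so $F\subset D$.

Fix $k\ge1$. For $\ell\in L$, list its values on the finite range of $S_k$, truncated to $[-2,2]$. Divide $L$ into finitely many classes within which these lists differ by at most $2^{-k}$ in each entry. Let $\ell,\ell'$ be in one class. By (A.1), with probability greater than $1-\delta$,

$$|\ell(W)|<1,\quad|\ell'(W)|<1,\quad|\ell(W-S_k)|<2^{-k},\quad|\ell'(W-S_k)|<2^{-k}.$$

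On this event $\ell(S_k)$ and $\ell'(S_k)$ are not truncated, so $|(\ell-\ell')(W)|\le3\cdot2^{-k}$. Because $W$ $\delta$-covers $F$, it follows that $h_F(\ell-\ell')\le3\cdot2^{-k}$. Choosing one $\ell_i$ from each class gives

$$0\le d(\theta,\theta')-\max_i|\ell_i(\theta-\theta')|\le6\cdot2^{-k}\qquad\text{for }\theta,\theta'\in F.$$

The finitely many $\ell_i$ are continuous and bounded on $F$, and $k$ is arbitrary. Hence $d$ is continuous and totally bounded.

In particular, every deep set is totally bounded in the norm of $\mathcal E$. This applies to $D$, which is closed and so is compact. ∎

**Lemma A.3:** *Let $F$ be a bounded subset of a finite dimensional subspace $V\subset\mathcal E$, and let $r>0$. At least one of the following holds.*

*(a) Some $W$ with values in $V$ and $\|W\|\le r$ $\tfrac14$-covers $F$.*

*(b) There is a finitely valued random $\ell\in V^*$ with $\operatorname{Prob}(h_F(\ell)=1)\ge1/2$ and*

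$$\operatorname{Prob}(|\ell(f)|>t)\le\frac{2\|f\|}{rt}\qquad\text{for all }f\in V,\ t>0.$$

*Proof:* We may assume $F$ contains a nonzero point. Let $B$ be the closed ball of radius $r$ in $V$, and put $\phi(u)=\min\{1,(|u|-1)_+\}$. Let $\mathcal G\subset C(B)$ be the convex hull of the functions $\phi\circ\ell$ with $h_F(\ell)=1$.

Suppose $\mathcal G$ does not meet the open convex set $\{g:\max_Bg<1/4\}$. Then a nonzero signed measure separates the two sets. It is nonnegative, because the second set is closed under subtraction of nonnegative functions. After normalization it is a probability measure that integrates each $g\in\mathcal G$ to at least $1/4$. Since $\phi(u)\le1(|u|\ge1)$, statement (a) follows by homogeneity.

Otherwise there is a random $\ell$ on a finite probability space with $h_F(\ell)=1$ and $\operatorname{Prob}(|\ell(f)|>2)<1/4$ for all $f\in B$. Choose $f_1,f_2,\ldots\in V$, for as long as possible, so that

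$$A_i=\{|\ell(f_i)|>2\}\setminus\bigcup_{j<i}A_j\qquad\text{has}\qquad\operatorname{Prob}(A_i)>\|f_i\|/r.$$

The $A_i$ are nonempty and disjoint, so the process stops, and $\sum_i\|f_i\|\le r$. Put $A=\bigcup_iA_i$. At each point of $A$, at least half of the choices of signs give $|\ell(\sum_i\pm f_i)|>2$. Averaging over the signs shows that $\operatorname{Prob}(A)\le1/2$.

Because the process has stopped, $\operatorname{Prob}(A^c\cap\{|\ell(f)|>2\})\le\|f\|/r$ for every $f\in V$. Replacing $f$ by $2f/t$ shows that $1(A^c)\ell$ satisfies (b). ∎

**Lemma A.4:** *Let $e_1,\dots,e_N\in C(\mathcal X)$ satisfy $\sum_ie_i^2\le1$. There is a symmetric random element $W$ of $C(\mathcal X)$ with $\|W\|\le128$ and*

$$\operatorname{Prob}\Big(\ell(W)\ge\Big[\sum_i\ell(e_i)^2\Big]^{1/2}\Big)\ge\frac1{32}\qquad\text{for all }\ell\in C(\mathcal X)^*.$$

*Proof:* Put $\kappa_j=32^{-j}$. Starting from $e_{0i}=e_i$, we construct finite families of continuous functions $e_{ji}$ with $\sum_ie_{ji}^2\le\kappa_j^2$.

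Given the $j$th family, let $G_j=\sum_i\varepsilon_{ji}e_{ji}$, using new signs. Let $G_j'$ be $G_j$ truncated pointwise to $[-16\kappa_j,16\kappa_j]$, and let $R_j=G_j-G_j'$. Since $(|u|-c)_+\le u^2/(4c)$ and $E[G_j(x)^4]\le3\kappa_j^4$,

$$E[R_j(x)^2]\le3\kappa_j^2/64^2\le\kappa_{j+1}^2.$$

The function $R_j$ has finitely many possible values. Let the next family consist of these values, each multiplied by the square root of its probability. This completes the construction.

The $G_j'$ are independent and symmetric. Define

$$W=4\sum_{j\ge0}16^jG_j',\qquad\text{so that}\qquad\|W\|\le64\sum_{j\ge0}2^{-j}=128.$$

Fix $\ell$ and put $\sigma_j^2=\sum_i\ell(e_{ji})^2$. Then $E[\ell(G_j)^2]=\sigma_j^2$ and $E[\ell(R_j)^2]=\sigma_{j+1}^2$. If $\sigma_0=0$ the claim follows from symmetry, so suppose $\sigma_0>0$.

The functional $\ell$ is a finite signed measure, so Minkowski's inequality gives $\sigma_j\le\|\ell\|32^{-j}$. Hence there is a first $j$ with $\sigma_{j+1}\le\sigma_j/16$, and for this $j$ we have $\sigma_j\ge16^{-j}\sigma_0$. The Paley–Zygmund inequality, with $E[\ell(G_j)^4]\le3\sigma_j^4$, and Chebyshev's inequality give

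$$\operatorname{Prob}(|\ell(G_j)|\ge\sigma_j/2)\ge\tfrac3{16},\qquad\operatorname{Prob}(|\ell(R_j)|>\sigma_j/4)\le\tfrac1{16}.$$

By symmetry, $\ell(G_j')\ge\sigma_j/4$ with probability at least $1/16$. On that event the $j$th term of $\ell(W)$ is at least $\sigma_0$. Independently, the sum of the other terms is nonnegative with probability at least $1/2$. ∎

**Proof of Theorem 1:** *(i) $\Rightarrow$ (ii).* Take $D$, $Y$ and $d$ from Lemma A.2 with $F=\Theta$. Choose $r>0$ so small that $\theta+2rD\subset U$ and $\theta+2rY\in U$ for every $\theta\in\Theta$. Cover $\Theta$ by finitely many sets $\theta_j+rD$ with $\theta_j\in\Theta$.

Each set $\theta_j+2rD$ has depth at least some $\delta>0$ under the law $\mu_j$ of $\theta_j+2rY$. By (2.3) and dominated convergence,

$$\sup_n\operatorname{Prob}\Big(\sup_{\theta_j+2rD}\hat Q_n>t\Big)\le\delta^{-1}\int\sup_n\operatorname{Prob}(\hat Q_n(f)>t)\,\mu_j(df)\to0\quad\text{as }t\to\infty. \tag{A.2}$$

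Convexity gives the lower bound $\hat Q_n(\theta_j+f)\ge2\hat Q_n(\theta_j)-\hat Q_n(\theta_j-f)$. As $D$ is symmetric,

$$C_n=\max_j\sup_{\theta_j+2rD}|\hat Q_n|=O_p(1).$$

Let $\theta,\theta'\in\Theta$ with $0<u=d(\theta,\theta')\le r$, and choose $j$ with $\theta\in\theta_j+rD$. The point $v=\theta+r(\theta'-\theta)/u$ lies in $\theta_j+2rD$, and $\theta'=(1-u/r)\theta+(u/r)v$. Thus $\hat Q_n(\theta')-\hat Q_n(\theta)\le2C_nu/r$. The same bound is immediate when $u>r$. Interchanging $\theta$ and $\theta'$ gives (2.2) with $B_n=2C_n/r$.

*(ii) $\Rightarrow$ (iii).* Choose $b$ with $\operatorname{Prob}(B_n\le b)\ge1/2$ for all $n$. Pointwise convergence then implies $|\bar Q(\theta)-\bar Q(\theta')|\le b\,d(\theta,\theta')$ on $\Theta$. For a finite $\eta$-net $\{\theta_j\}$ in the metric $d$,

$$\sup_\Theta|\hat Q_n-\bar Q|\le\max_j|\hat Q_n(\theta_j)-\bar Q(\theta_j)|+(B_n+b)\eta. \tag{A.3}$$

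Let $n\to\infty$ and then $\eta\to0$.

*(iii) $\Rightarrow$ (iv)* is a special case.

*(iv) $\Rightarrow$ (i) under Assumption 2.* Fix $r>0$. We claim that for all large $k$ and all $m>k$, alternative (a) of Lemma A.3 holds for $F=T\Theta$ and $V=T\mathcal E$, where $T=\Pi_m-\Pi_k$.

If not, there are such operators $T_n$, with $k\to\infty$, and random functionals $\ell_n$ as in alternative (b). For each $\theta\in\mathcal E$ we have $\|T_n\theta\|\to0$, so $\ell_n(T_n\theta)=o_p(1)$. But $\sup_\Theta|\ell_n\circ T_n|=1$ with probability at least $1/2$. This contradicts (iv).

By the claim there are $k_1<k_2<\cdots$ such that, with $T_j=\Pi_{k_{j+1}}-\Pi_{k_j}$, the set $T_j\Theta$ is $\tfrac14$-covered by some $W_j$ with $\|W_j\|\le2^{-j}$. Put $T_0=\Pi_{k_1}$. The set $T_0\Theta$ lies in the convex hull of finitely many points, say $N$, and a uniform draw from these points $(1/N)$-covers it. Since $\theta=\sum_{j\ge0}T_j\theta$, Lemma A.1(b) shows that $\Theta$ is deep. ∎

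**Proof of Corollary 2.1:** In part (a), the $\bar Q_n$ have a common Lipschitz constant for $d$. This was shown above when they do not depend on $n$, and otherwise it is Theorem 1(ii) applied to nonrandom functions. Then (A.3) applies with $\bar Q_n$ in place of $\bar Q$.

In part (b), $\sup_n|\hat Q_n(f)|<\infty$ almost surely for each $f\in U$. The argument for (2.3) gives (A.2) with $\sup_n$ inside both probabilities. Hence $\sup_nB_n<\infty$ almost surely, and (A.3) applies again.

In part (c), $\hat Q_n$ is $O_p(1)$ at each point of $U$. Inequality (2.2) and the Arzelà–Ascoli theorem give tightness in $C(\Theta)$, and the finite dimensional distributions identify the limit. ∎

**Proof of Corollary 2.2:** Take $D$ from Lemma A.2. We show by induction on $j$ that the supremum of $|\hat Q_n|$ over its first $j$ arguments in $2D$ is $O_p(1)$, for all fixed values of the other arguments. The case $j=0$ is the hypothesis.

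For the next step, fix the arguments after position $j+1$ and write $\hat Q_n(v,f)$, with $v\in(2D)^j$. After a change of sign we may assume convexity in $f$. The function $f\mapsto\sup_v\hat Q_n(v,f)$ is convex, is continuous because $D$ is compact, and is $O_p(1)$ at each point. As in (A.2), its supremum over $2D$ is bounded above in probability. The inequality $\hat Q_n(v,f)\ge2\hat Q_n(v,0)-\hat Q_n(v,-f)$ completes the induction.

Thus $\sup_{(2D)^m}|\hat Q_n|=O_p(1)$. The last step in the proof of (2.2), with $r=1$ and center $0$, gives a Lipschitz bound on $D^m$ in each argument. Adding these bounds proves the first assertion.

A polynomial of degree at most $m$ is a sum of symmetric multilinear forms evaluated on the diagonal. By interpolation and polarization, each value of each form is a fixed finite linear combination of values of the polynomial. The first assertion therefore applies to each form. ∎

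**Proof of Theorem 2:** For necessity, let a bounded $W$ $\delta$-cover $F$. Consider

$$G=\{\delta^{-1/2}E[\xi W]:\ \xi\text{ a real function of }W,\ E[\xi^2]\le1\}.$$

This set is convex, symmetric and weakly compact. Also $h_G(\ell)^2=E[\ell(W)^2]/\delta\ge h_F(\ell)^2$. By separation, $F\subset G$.

In $C(\mathcal X)$, the set $G$ is the unit ball of $H_K$ for $K(x,x')=E[W(x)W(x')]/\delta$, which is continuous by dominated convergence. In a Hilbert space, take an orthonormal basis $\{\xi_i\}$ of the square integrable functions of $W$. Then $G$ is the ellipsoid generated by $e_i=\delta^{-1/2}E[\xi_iW]$, and $\sum_i\|e_i\|^2=E\|W\|^2/\delta$.

For sufficiency in (a), let $\{e_i\}$ be an orthonormal basis of $H_K$. The $e_i$ are continuous, and $\sum_ie_i(x)^2=K(x,x)$ uniformly, by Dini's theorem. Split the indices into consecutive finite blocks $I_j$ with $\|\sum_{i\in I_j}e_i^2\|^{1/2}\le C2^{-j}$. By Lemma A.4, the ellipsoid generated by block $j$ is $\tfrac1{32}$-covered by an element of norm at most $128C2^{-j}$. Now apply Lemma A.1(b).

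For sufficiency in (b), the Paley–Zygmund inequality shows that $2\sum_i\varepsilon_ie_i$ $\tfrac3{16}$-covers the ellipsoid. ∎

**Proof of Corollary 3.1:** If $s>k/2$, then $\Theta_s$ is bounded in an $L^2$-Sobolev space of order strictly between $k/2$ and $s$. That space has a continuous reproducing kernel, so $\Theta_s$ is deep in $C([0,1]^k)$. Continuous linear maps preserve (2.1), so it is also deep in every $L^p$.

Next let $p<2$ and $s>k(1-1/p)$. Choose $\alpha\in(p,2)$ with $s>k(1-1/\alpha)$. Approximate $\theta\in\Theta_s$ by its Taylor polynomials on the dyadic cubes of side $2^{-j}$, and take successive differences. This gives

$$\theta=\sum_{j\ge0}\sum_{i\le N_j}b_{ji}\psi_{ji},\qquad|b_{ji}|\le C2^{-js},\qquad N_j\le C2^{jk}.$$

The $\psi_{ji}$ are rescaled monomials on the cubes of level $j$. They are bounded by one, and their supports have bounded overlap.

Let $\xi_i$ be i.i.d. symmetric $\alpha$-stable variables, scaled so that $\operatorname{Prob}(|\xi_1|\ge1)\ge1/2$. Put

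$$W_j=C2^{-js}N_j^{1-1/\alpha}\sum_i\xi_i\psi_{ji}.$$

By stability and Hölder's inequality, $\ell(W_j)$ is distributed as $c\,\xi_1$ with $c\ge C2^{-js}\sum_i|\ell(\psi_{ji})|$. Hence $W_j$ $\tfrac12$-covers the set of possible $j$th terms. Since $E|\xi_1|^p<\infty$, we have $E\|W_j\|_p=O(2^{-j[s-k(1-1/\alpha)]})$, and Lemma A.1(b) applies.

For necessity there is nothing to prove when $p=1$. Otherwise put $u=\max\{2,p/(p-1)\}$, with $u=2$ for $C([0,1]^k)$, and suppose $s\le k/u$. For nonzero $\nu\in\mathbb Z^k$ let

$$c_\nu(f)=\int f(x)\cos(2\pi\nu'x)\,dx.$$

The Hausdorff–Young inequality gives $\sum_\nu|c_\nu(f)|^u\le\|f\|^u$. Draw $\nu$ from $\{1\le|\nu|\le n\}$ with probabilities $|\nu|^{-su}/Z_n$, where the normalizing constant $Z_n$ tends to infinity. Put $\ell_n=|\nu|^sc_\nu$. Then $E|\ell_n(f)|^u\le\|f\|^u/Z_n\to0$.

For some fixed $c>0$, all the functions $c|\nu|^{-s}\cos(2\pi\nu'x)$ lie in $\Theta_s$. Therefore $\sup_{\Theta_s}|\ell_n|\ge c/2$, and statement (iv) of Theorem 1 fails. ∎

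**Proof of Theorem 3:** (a) By Lemma A.4, each finite $F\subset\Theta$ has depth at least $1/32$ under a measure carried by the ball of radius $128a$. Apply (2.3), and let $F$ increase to a countable dense subset of $\Theta$.

(b) First note that $\gamma(F_1+F_2)\le\gamma(F_1)+\gamma(F_2)$. Indeed, given generating families with bounds $a_1,a_2>0$, multiply the $i$th by $[(a_1+a_2)/a_i]^{1/2}$ and join them. The joined family has bound $a_1+a_2$, and its ellipsoid contains $F_1+F_2$.

Choose a finite $F\subset\Theta$ with $\gamma(F)>a$. Partitions of unity give finite rank contractions $\Pi$ that make $\gamma((I-\Pi)F)$ arbitrarily small, so some such $\Pi$ has $\gamma(\Pi F)>a$. Apply Lemma A.3 to $\Pi F$, with $V$ the range of $\Pi$ and $r=a/2$.

Under alternative (a), the necessity argument of Theorem 2 would put $\Pi F$ in a finitely generated ellipsoid with $\sum_ie_i(x)^2=4E[W(x)^2]\le a^2$. That is impossible, so alternative (b) supplies a functional $\ell$. Then $a\,\ell\circ\Pi$ has the stated properties. ∎

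**Proof of Corollary 3.2:** Let $B$ be the unit ball of $H_K$. It is deep and weakly compact in $C(\mathcal X)$, so it is compact by Lemma A.2. Give each $jB$ the supremum norm. By Corollary 2.1(c), the restrictions of $M_n$ to the sets $jB$ are jointly tight, and hence converge in distribution in $\prod_{j\ge1}C(jB)$.

The limit lies in the closed set $\mathcal C$ of consistent families of convex functions. Each such family defines a continuous convex function on $H_K$, which gives the required version of $M$. It remains to show that the penalized minimizer is continuous on $\mathcal C$.

Let $M\in\mathcal C$ have penalized minimizer $f^*$, which exists and is unique by strong convexity. Take $j>\|f^*\|_K+1$. Suppose $M'\in\mathcal C$ satisfies $\sup_{jB}|M'-M|\le\eta<\lambda/4$, and let $f'$ be its penalized minimizer over $jB$. Strong convexity gives $\lambda\|f'-f^*\|_K^2/2\le2\eta$. Thus $f'$ is interior to $jB$ in $H_K$, so it is the global minimizer, and it is within $2(\eta/\lambda)^{1/2}$ of $f^*$. The continuous mapping theorem completes the proof. ∎

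**Proof of Corollary 4.1:** We use three standard facts about U-statistics $U_n[\psi]$ of order two with i.i.d. data (Serfling, 1980, Chapter 5). If $\psi$ is integrable, then $U_n[\psi]\to E\psi$ almost surely. If $\psi$ is square integrable, then $n\operatorname{Var}(U_n[\psi])\le2E[\psi^2]$, and $\sqrt n(U_n[\psi]-E\psi)$ is asymptotically normal with variance $4\operatorname{Var}(E[\psi|z_1])$. Part (a) follows from the first fact and Corollary 2.1(b).

For (b), let $\Delta_\tau(f)=[m(z_1,z_2,\theta_0+\tau f)-m(z_1,z_2,\theta_0)]/\tau$. For $0<\tau\le1$ it lies between $-\Delta_1(-f)$ and $\Delta_1(f)$, and it decreases to $g(f)$ as $\tau\downarrow0$. So it converges in mean square, and $Eg(f)=\ell_0(f)$. Since $g$ is sublinear and its expectation is linear, $g(bf+b'f')=bg(f)+b'g(f')$ almost surely for each fixed $b,b',f,f'$.

Define the random convex function

$$M_n(f)=n[\hat Q_n(\theta_0+f/\sqrt n)-\hat Q_n(\theta_0)]-\sqrt n\,\ell_0(f).$$

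It is continuous. Indeed $\ell_0$ is a pointwise limit of Borel functions, and a Borel linear functional on a Banach space is continuous. The variance bound and the expansion of $\bar Q$ give, for each $f$,

$$M_n(f)=\sqrt n\,(U_n[g(f)]-Eg(f))+V(f,f)/2+o_p(1).$$

So the finite dimensional distributions converge, and Corollary 3.2 applies. The process $M(f)-V(f,f)/2$ is centered Gaussian and continuous on $H_K$. It is almost surely linear over the rationals on a countable dense rational subspace, so it equals $\langle w,f\rangle_K$ for a Gaussian element $w$.

The first order condition for $\theta_0$ is $\ell_0(f)+\lambda\langle\theta_0,f\rangle_K=0$ for $f\in H_K$. Hence $\sqrt n(\hat\theta-\theta_0)$ minimizes $M_n+\lambda\|\cdot\|_K^2/2$. The operator $A$ is nonnegative by convexity, and the minimizer of the limit is $-(A+\lambda I)^{-1}w$.

Finally, to see that (a) fails for $\Theta_s$ with $s\le k/2$, choose square summable $a_\nu\ge0$ with $\sum_\nu a_\nu|\nu|^{-s}=\infty$. Let $z=\nu$ with probability $p_\nu>0$, and put

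$$q(z,\theta)=a_zc_z(\theta)/p_z,\qquad m(z,\tilde z,\theta)=[q(z,\theta)+q(\tilde z,\theta)]/2.$$

Then $E|q(z,\theta)|\le(\sum_\nu a_\nu^2)^{1/2}\|\theta\|$, while $E\sup_{\Theta_s}|q(z,\cdot)|=\infty$. By the Borel–Cantelli lemma, $\sup_{\Theta_s}|q(z_n,\cdot)|>n$ infinitely often. This rules out almost sure uniform convergence of the averages. ∎

**Proof of Corollary 4.2:** Let $\tilde Q_n$ be the criterion with $E[\theta|z_t]$ in place of $\hat E[\theta|z_t]$. It converges pointwise to $\bar Q$ by the ergodic theorem. By the triangle inequality, $|\hat Q_n^{1/2}-\tilde Q_n^{1/2}|^2$ is at most the left side of (4.1). So $\hat Q_n$ converges pointwise in probability to $\bar Q$. It is convex, and Theorem 1 gives uniform convergence when $\Theta$ is deep. Consistency follows because $\Theta$ is compact and

$$\bar Q(\theta)=\bar Q(\theta_0)+E[(E[\theta-\theta_0|z_t])^2]$$

is continuous, with unique minimizer $\theta_0$ on $\Theta$.

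If $\Theta$ is not deep, take $\ell_n$ violating statement (iv) of Theorem 1, independent of the data. The first stage $\hat E[\theta|z]=E[\theta|z]+\varepsilon_n\ell_n(\theta)$ satisfies (4.1), and

$$\hat Q_n(\theta)-\tilde Q_n(\theta)=\ell_n(\theta)^2-2\varepsilon_n\ell_n(\theta)\,\frac1n\sum_{t=1}^n(y_t-E[\theta|z_t]).$$

For at least one value of $\varepsilon_n$, the supremum of this expression over $\Theta$ is at least $\sup_\Theta\ell_n^2$. So it does not vanish in probability. On the other hand, $\tilde Q_n$ is Lipschitz on $\Theta$ in the supremum norm with an $O_p(1)$ constant, so it converges uniformly to $\bar Q$ by (A.3). Therefore $\hat Q_n$ does not. ∎
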